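# Stability at almost every membership level for fuzzy fractional boundary value problems constrained by variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fuzzy Caputo inclusion of order $q\in(1,2]$ with integral boundary conditions, coupled with a parametric variational inequality. We ask at which membership levels its solution set is stable when no contraction condition is imposed. For Lipschitz membership functions, the solution map is both upper and lower semicontinuous at all but countably many levels. Outside a set of levels of Hausdorff dimension zero, a perturbation of size $\delta$ moves the solution set by $O(|\ln\delta|^{-q})$. This rate is optimal: there are systems with $C^\infty$ coefficients for which the matching lower bound holds at every level. For scalar two-point problems, the rate improves to a Hölder rate at almost every level. The improvement fails if one allows either an integral boundary condition or a second state variable.

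## 1. Introduction

Let $J=[0,T]$ and $q\in(1,2]$. For a closed convex set $K\subset\mathbb R^m$ and a map $A:\mathbb R^m\to\mathbb R^m$, write $\mathrm{SOL}(K,A)$ for the set of $u\in K$ that solve the variational inequality (VI)
$$\langle A(u),v-u\rangle\ge0\qquad\forall v\in K.$$
We study the parametric system introduced by Wu, Zhang, Chen, Xiao, Wang and Yang [19], who call it PBFFDVI:
$$
\begin{cases}
D^qy(t)\in[F_{(t,y(t))}]_\alpha+g(t,y(t))u(t),& \text{a.e. }t\in J,\\
u(t)\in \mathrm{SOL}\big(\widehat K(\varsigma),\,Q(t,y(t))+\widehat S(\cdot,\xi)\big),& \text{a.e. }t\in J,\\
y(0)=\int_0^Tc_1(t,y(t))\,dt,\quad y(T)=\int_0^Tc_2(t,y(t))\,dt.
\end{cases}\tag{1.1}
$$
Here $y(t)\in\mathbb R^n$, $D^q$ is the Caputo derivative, $F$ is a fuzzy mapping, and $\alpha\in(0,1]$ is the membership level. The parameter $\lambda=(\xi,\varsigma)$ ranges over a product of metric spaces. We denote the solution set by $\Sigma(\alpha,\lambda)$.

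The systematic study of differential variational inequalities goes back to Pang and Stewart [15] in 2008. Ke, Loi and Obukhovskii [7] treated a fractional version in 2015. Wu et al. added a fuzzy term in 2021 [18] and proved upper semicontinuity for the resulting initial value problem in 2024 [17].

For (1.1), Theorem 4.1 of [19] shows that $\Sigma(\alpha,\cdot)$ is upper semicontinuous (u.s.c.) provided that, in the notation of Section 3,
$$\frac{2LT^q}{\Gamma(q+1)}+(L_{c_1}+L_{c_2})T<1.\tag{1.2}$$
Lower semicontinuity (l.s.c.) is left open there. Under (1.2) it follows from a lemma of Lim [11], as Remark 3.1 explains. Without (1.2), an arbitrarily small perturbation can destroy solutions. Generic continuity theorems such as Fort's [4] give no information at a prescribed parameter, and they give no rate.

In these stability results the level $\alpha$ is fixed. We instead fix a parameter $\lambda_0$, drop (1.2), and ask: *at which levels is the solution set stable, and how stable is it there?* Assuming that the membership functions are Lipschitz, we prove the following.

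- Only countably many levels are unstable. Outside a set of levels of Hausdorff dimension zero, the modulus of continuity is $O(|\ln\delta|^{-q})$ (Theorem 4.1).
- For scalar two-point problems, the modulus is Hölder at almost every level, however large $L$ and $T$ are (Theorem 4.2).
- The rate $|\ln\delta|^{-q}$ is optimal for scalar problems with an integral boundary condition, and also for planar two-point problems (Theorem 5.1).

Several of the ideas have predecessors. The countability assertion rests on the familiar fact that a nested family of compact sets has only countably many jumps. Related Sard-type results in variational analysis are due to Ioffe [6] and to Daniilidis and Pang [2]. Yomdin [20] measured critical values by metric entropy; see Lerario, Rizzi and Tiberio [10] for the infinite-dimensional theory. Mandache [13] linked entropy to logarithmic rates in inverse problems. Our examples encode levels by binary digits, as in Kupka's counterexample to Sard's theorem [9].

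The Hölder estimate needs a quantitative bound on the zeros of solutions of a linear fractional equation with a bounded measurable coefficient (Lemma 4.3). Zeros for constant coefficients are discussed in [5], and Rüland [16] proved estimates of a related kind for the fractional Laplacian. Our proof is elementary. Its use of interpolation is in the spirit of de la Vallée Poussin's disconjugacy test [3].

Section 2 collects the tools, and Section 3 gives the hypotheses and solvability. Section 4 proves the stability theorems. Section 5 proves sharpness and gives examples. Section 6 summarizes the results.

## 2. Preliminaries

We write $\|\cdot\|_C$ for the supremum norm, $\|\cdot\|_1$ for the $L^1(J)$ norm, $H$ for the Hausdorff distance, and $\dim_H$ for Hausdorff dimension. The letter $C$ denotes constants that may change from line to line. A map with nonempty compact values is $H$-continuous at a point exactly when it is both u.s.c. and l.s.c. there.

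The space $E^n$ consists of the normal, fuzzy convex, upper semicontinuous functions $\omega:\mathbb R^n\to[0,1]$ with compact support (see [12]). For $\alpha\in(0,1]$, the level set $[\omega]_\alpha=\{\omega\ge\alpha\}$ is nonempty, compact and convex.

Put
$$\kappa(t)=\frac{t_+^{q-1}}{\Gamma(q)},\qquad I^qf(t)=\int_0^t\kappa(t-s)f(s)\,ds.$$
For $f\in L^\infty$, we write $D^qy=f$ if $y(t)=y(0)+vt+I^qf(t)$ for some vector $v$. Then $v=y'(0)$, and $f$ is determined a.e. by $y$. For $y\in C^2$ this is the usual Caputo derivative.

**Definition 2.1.** A pair $(y,u)$ is a *mild solution* if it satisfies (1.1) with this meaning of $D^q$. Its first component is a *mild trajectory*. The set of mild trajectories is denoted by $Y(\alpha,\lambda)$.

Eliminating $y(0)$ and $v$ gives the formula of [19, Definition 2.3]:
$$y(t)=\Big(1-\frac tT\Big)\int_0^T c_1(s,y)\,ds+\frac tT\int_0^T c_2(s,y)\,ds+\int_0^TG(t,s)\big[f+g(s,y)u\big]\,ds.\tag{2.1}$$
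Here $G(t,s)=\kappa(t-s)-\frac tT\kappa(T-s)$, and $f$ is a measurable selection of $[F_{(s,y(s))}]_\alpha$.

**Lemma 2.1** (Kolmogorov and Tikhomirov [8]). Let $\mathcal Y$ be a bounded subset of $C^1(J,\mathbb R^n)$ whose elements have $(q-1)$-Hölder derivatives with a common Hölder constant. There is $C_0$ such that, for $0<\varepsilon\le1$, every subset of $\mathcal Y$ that is $\varepsilon$-separated in $\|\cdot\|_C$ has at most $\exp(C_0\varepsilon^{-1/q})$ elements.

**Lemma 2.2** (Ekeland's principle; see [1]). Let $E$ be continuous and bounded above on a complete metric space $(X,d)$. For $w\in X$ and $\varepsilon>0$, there is $\bar w\in X$ such that
$$E(\bar w)\ge E(w)+\varepsilon d(\bar w,w),\qquad E(w')\le E(\bar w)+\varepsilon d(w',\bar w)\quad\forall w'\in X.$$

For $a\in L^\infty(J)$, let $p_a$ be the unique continuous solution of the Volterra equation
$$p_a(s)=\kappa(T-s)+\int_s^T\kappa(t-s)a(t)p_a(t)\,dt.\tag{2.2}$$

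**Lemma 2.3.** If $f\in L^\infty(J)$ and $z=I^q(az+f)$, then $z(T)=\int_0^Tp_af$.

**Proof.** Multiply (2.2) by $az+f$ and integrate. Fubini's theorem gives $\int p_a(az+f)=z(T)+\int ap_az$. ∎

## 3. Existence results for PBFFDVI

We make the following assumptions.

- **(H1)** The map $F:J\times\mathbb R^n\to E^n$ has uniformly bounded level sets. Each $[F_{(t,z)}]_\alpha$ is measurable in $t$ and $L_F$-Lipschitz in $z$ with respect to $H$, where $L_F>0$.
- **(H2)** The functions $g,c_1,c_2$ are continuous and bounded, with $\|g\|\le\eta_g$. They are Lipschitz in $z$ with constants $L_g,L_{c_1},L_{c_2}$. The function $Q$ is $L_Q$-Lipschitz in $(t,z)$.
- **(H3)** The map $\widehat S$ is continuous, and is strongly monotone in $u$ with a constant $m_S>0$. The map $\widehat K$ is $H$-continuous, with nonempty compact convex values in the ball of radius $\eta_K$ about the origin.
- **(H4)** There are $L_0>0$ and a set $Z\subset\mathbb R^n$, containing the values of all mild trajectories, such that
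$$|F_{(t,z)}(x)-F_{(t,z)}(x')|\le L_0\|x-x'\|\qquad(t\in J,\ z\in Z,\ x,x'\in\mathbb R^n).$$

Locally in $\lambda$, (H1)–(H3) are the hypotheses of [19, Theorem 4.1] without (1.2). Hypothesis (H4) is additional. It holds, for instance, for triangular and trapezoidal fuzzy numbers whose spreads are bounded away from zero. None of the constants has to be small.

Fix $\lambda_0=(\xi_0,\varsigma_0)$ and set
$$L=L_F+L_g\eta_K+\frac{\eta_gL_Q}{m_S},$$
$$\Delta(\lambda)=\sup_{\|u\|\le\eta_K}\|\widehat S(u,\xi)-\widehat S(u,\xi_0)\|+H\big(\widehat K(\varsigma),\widehat K(\varsigma_0)\big)^{1/2}.$$
By (H3), $\Delta(\lambda)\to0$ as $\lambda\to\lambda_0$. The next lemma is a standard sensitivity estimate.

**Lemma 3.1.** The VI in (1.1), with $y(t)$ replaced by $z$, has a unique solution $U_\lambda(t,z)$. It is $(L_Q/m_S)$-Lipschitz in $(t,z)$. For $z$ in a bounded set and $\Delta(\lambda)\le1$,
$$\|U_\lambda(t,z)-U_{\lambda_0}(t,z)\|\le C\Delta(\lambda).$$

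**Proof.** A VI with a continuous operator on a nonempty compact convex set is solvable [14]. Adding the inequalities for two solutions and using strong monotonicity gives uniqueness and the Lipschitz bound.

Put $u=U_\lambda(t,z)$, $u_0=U_{\lambda_0}(t,z)$, and
$$A=Q(t,z)+\widehat S(u,\xi),\qquad A_0=Q(t,z)+\widehat S(u_0,\xi_0).$$
Test each VI with the point of its constraint set nearest to the other solution, and add the results. This gives
$$\langle A-A_0,u-u_0\rangle\le(\|A\|+\|A_0\|)\Delta^2\le C\Delta^2.$$
Hence $m_S\|u-u_0\|^2\le\Delta\|u-u_0\|+C\Delta^2$, and the estimate follows. ∎

We therefore regard the solution set as
$$\Sigma(\alpha,\lambda)=\{(y,U_\lambda(\cdot,y(\cdot))):y\in Y(\alpha,\lambda)\}\subset C(J,\mathbb R^n)\times C(J,\mathbb R^m).\tag{3.1}$$
The existence assertion below is essentially [19, Theorem 3.1].

**Theorem 3.1.** Under (H1)–(H3), the sets $Y(\alpha,\lambda)$ and $\Sigma(\alpha,\lambda)$ are nonempty and compact. The union $\mathcal Y$ of all the sets $Y(\alpha,\lambda)$ satisfies the hypothesis of Lemma 2.1.

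**Proof.** The integrands in (2.1) are uniformly bounded. Moreover, $(I^qf)'=I^{q-1}f$ is $(q-1)$-Hölder with constant at most $2\|f\|_\infty/\Gamma(q)$. So all possible right-hand sides of (2.1) lie in one set of the kind considered in Lemma 2.1. This set is relatively compact in $C(J,\mathbb R^n)$.

In (2.1), take $u=U_\lambda(\cdot,y)$, and let $f(t)$ be the point of least norm of $[F_{(t,y(t))}]_1$. This point is a Carathéodory function of $(t,y(t))$. Schauder's theorem gives an element of $Y(1,\lambda)\subset Y(\alpha,\lambda)$.

For closedness, let $y_j\in Y(\alpha,\lambda)$ converge to $y$, with selections $f_j$. Projecting $f_j(t)$ onto $[F_{(t,y(t))}]_\alpha$ changes it by at most $L_F\|y_j-y\|_C$. The selections of this last multifunction form a bounded closed convex subset of $L^2$, which is weakly compact. Hence a subsequence of $(f_j)$ converges weakly to such a selection, and we can pass to the limit in (2.1). Compactness of $\Sigma(\alpha,\lambda)$ follows from (3.1). ∎

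**Remark 3.1.** Lim's lemma [11] states that two set-valued $\ell$-contractions $\Psi_1,\Psi_2$ with nonempty closed bounded values on a complete metric space satisfy
$$H(\operatorname{Fix}\Psi_1,\operatorname{Fix}\Psi_2)\le(1-\ell)^{-1}\sup_yH(\Psi_1y,\Psi_2y).$$
Under (1.2), the maps defined by (2.1) are such contractions on a large ball [19, Lemma 4.2]. Lemma 3.1 then gives $H(\Sigma(\alpha,\lambda),\Sigma(\alpha,\lambda_0))\le C\Delta(\lambda)$ for $\lambda$ near $\lambda_0$, at every level. From now on, (1.2) is not assumed.

## 4. Stability results for PBFFDVI

Throughout this section, (H1)–(H4) hold. The sets $Y_\alpha=Y(\alpha,\lambda_0)$ decrease as $\alpha$ increases. For $[\alpha-\delta,\alpha+\delta]\subset(0,1]$, put
$$\Omega(\alpha,\delta)=H(Y_{\alpha-\delta},Y_{\alpha+\delta}).$$
We first show that a perturbation of the VI can be absorbed by a change of level.

**Lemma 4.1.** Let $\alpha\in(0,1)$. If $\delta=|\beta-\alpha|+\Delta(\lambda)$ is small enough, then
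$$H\big(\Sigma(\beta,\lambda),\Sigma(\alpha,\lambda_0)\big)\le C\big(\Omega(\alpha,C\delta)+\delta\big).$$

**Proof.** Let $y\in Y(\beta,\lambda)$, so that $D^qy=f+gU_\lambda$ with $F_{(t,y(t))}(f(t))\ge\beta$ a.e. Then
$$D^qy=\tilde f+gU_{\lambda_0},\qquad \tilde f=f+g(U_\lambda-U_{\lambda_0}).$$
By Lemma 3.1, Theorem 3.1 and (H4), the membership grade of $\tilde f(t)$ is at least $\beta-C\Delta(\lambda)$. The boundary conditions involve neither the level nor $\lambda$. Repeating the argument with $\lambda$ and $\lambda_0$ exchanged, we obtain
$$Y_{\alpha+C\delta}\subset Y(\beta,\lambda)\subset Y_{\alpha-C\delta}.$$
The set $Y_\alpha$ lies between the same two sets. Thus $H(Y(\beta,\lambda),Y_\alpha)\le\Omega(\alpha,C\delta)$. Now apply (3.1) and Lemma 3.1. ∎

For $\bar\alpha\in(0,1]$, let $\nu_{\bar\alpha}(\varepsilon)$ be the supremum of the number of nonoverlapping intervals $[\alpha_i,\beta_i]\subset(0,\bar\alpha]$ with $H(Y_{\alpha_i},Y_{\beta_i})>\varepsilon$. Each such interval has a *witness*, that is, a trajectory $y_i\in Y_{\alpha_i}$ with $\operatorname{dist}(y_i,Y_{\beta_i})>\varepsilon$. If $\beta_i\le\alpha_j$, then $y_j\in Y_{\beta_i}$. Consequently,
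$$\|y_i-y_j\|_C>\varepsilon\qquad(i\ne j).\tag{4.1}$$

**Lemma 4.2.** Let $s>0$, and suppose that $\nu_{\bar\alpha}(\varepsilon_k)\le C2^{sk}$ for all large $k$. Then every $\alpha\in(0,\bar\alpha)$ outside a set of Hausdorff dimension at most $s$ satisfies $\Omega(\alpha,2^{-k})\le3\varepsilon_k$ for all large $k$.

**Proof.** Call a dyadic interval $[\alpha',\beta']\subset(0,\bar\alpha]$ of length $2^{-k}$ *bad* if $H(Y_{\alpha'},Y_{\beta'})>\varepsilon_k$. Let $A_k$ be the union of the bad intervals of this length and their neighbours. For $s'>s$, the series $\sum_k2^{sk}2^{-s'k}$ converges. Hence $\dim_H(\limsup_kA_k)\le s$.

Let $\alpha\notin\limsup_kA_k$, and let $k$ be large. A dyadic interval of length $2^{-k}$ containing $\alpha$ and its two neighbours lie in $(0,\bar\alpha]$, and none of them is bad. They cover $[\alpha-2^{-k},\alpha+2^{-k}]$. Nestedness and the triangle inequality give the bound. ∎

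**Theorem 4.1.** Assume (H1)–(H4), and fix any $\lambda_0$.

1. For all but countably many $\alpha\in(0,1)$, the map $\Sigma$ is both u.s.c. and l.s.c. at $(\alpha,\lambda_0)$.
2. For every $\alpha\in(0,1)$ outside a set of Hausdorff dimension zero, there is $C_\alpha$ such that
$$H\big(\Sigma(\beta,\lambda),\Sigma(\alpha,\lambda_0)\big)\le C_\alpha|\ln\delta|^{-q}$$
whenever $\delta=|\beta-\alpha|+\Delta(\lambda)>0$ is small enough.

**Proof.** By (4.1), Theorem 3.1 and Lemma 2.1,
$$\nu_1(\varepsilon)\le\exp(C_0\varepsilon^{-1/q})\qquad(0<\varepsilon\le1).$$
At most $\nu_1(\varepsilon)$ levels satisfy $\lim_{\delta\downarrow0}\Omega(\alpha,\delta)>\varepsilon$. Taking $\varepsilon=1/j$ for $j=1,2,\dots$ and using Lemma 4.1 proves assertion 1.

For $s>0$, apply Lemma 4.2 with $\varepsilon_k=(C_0/(sk\ln2))^q$. Since $\Omega(\alpha,\cdot)$ is nondecreasing, the levels at which $\Omega(\alpha,\delta)=O(|\ln\delta|^{-q})$ fails form a set of dimension at most $s$. This set does not depend on $s$, so it has dimension zero. Lemma 4.1 gives assertion 2. ∎

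For scalar two-point problems, we will show that the witnesses, with few exceptions, are close to trajectories of bang-bang controls with a bounded number of switchings. The next lemma supplies that bound.

**Lemma 4.3.** There are an integer $N=N(q,LT^q)\ge2$ and a number $\eta_0=\eta_0(q,L,T)>0$ with the following property. If $\|a\|_\infty\le L$ and $t_0<\dots<t_N$ are points of $J$ with gaps at least $\rho>0$, then
$$\max_j|p_a(t_j)|\ge\eta_0\rho^{2N-2}.$$
In particular, $p_a$ has at most $N$ zeros in $J$.

**Proof.** Pass to $x(t)=T^{1-q}p_a(T-Tt)$, and rename the coefficient, the points and $\rho$. It suffices to prove the assertion for
$$x(t)=\kappa(t)+\int_0^1\kappa(t-s)a(s)x(s)\,ds,\qquad 0\le t\le1,\quad |a|\le\Lambda:=LT^q.\tag{4.2}$$
Now $\rho\le1$. Put $e=\max_j|x(t_j)|$.

**Step 1. Choice of constants.** Choose $\tau\in(0,1)$ with $\Lambda\tau^q/\Gamma(q+1)\le1/3$. For $t\le\tau$, equation (4.2) gives $\max_{[0,t]}|x|\le\frac32\kappa(t)$. Substituting this back gives
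$$x(t)\ge\tfrac12\kappa(t)\qquad(0\le t\le\tau).\tag{4.3}$$
For $N\ge2$, the numbers
$$\delta_N=\frac1{\pi\Gamma(q)}\int_0^\infty\mu^{q-2}(1+\mu^2)^{-N/2}\,d\mu$$
are finite, and they tend to zero by dominated convergence. Fix $N$ such that $\Lambda\delta_N\le1/2$ and $\delta_N\le\kappa(\tau)/8$.

If $t_1\le\tau$, then (4.3) gives $e\ge\kappa(\rho)/2\ge\rho^{2N-2}/(2\Gamma(q))$. We may therefore assume that $t_1>\tau$.

**Step 2. Divided differences of the kernel.** Let $\varpi(t)=\prod_{j=1}^N(t-t_j)$. For $t\in(0,1]\setminus\{t_1,\dots,t_N\}$, the divided difference of a function $f$ is
$$f[t_1,\dots,t_N,t]=\sum_{j=1}^N\frac1{\varpi'(t_j)}\,\frac{f(t)-f(t_j)}{t-t_j}.\tag{4.4}$$
Put $B(t,s)=\kappa[t_1-s,\dots,t_N-s,t-s]$. Since $\kappa$ is nondecreasing,
$$\int_0^1\left|\frac{\kappa(t-s)-\kappa(t_j-s)}{t-t_j}\right|ds=\frac{t^q-t_j^q}{\Gamma(q+1)(t-t_j)}\le\frac1{\Gamma(q)}.$$
Also $|\varpi'(t_j)|\ge\rho^{N-1}$. Hence
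$$\int_0^1|B(t,s)|\,ds\le\frac{N\rho^{1-N}}{\Gamma(q)}.\tag{4.5}$$

For $s\in[0,1]\setminus\{t_1,\dots,t_N,t\}$, the number $B(t,s)$ is the sum of the residues in $\operatorname{Re}\zeta>0$ of
$$\frac{\zeta^{q-1}}{\Gamma(q)\,(\zeta-t+s)\prod_{j=1}^N(\zeta-t_j+s)},$$
where the power is the principal branch. This function is $O(|\zeta|^{-2})$ at infinity, so the contour can be moved to the imaginary axis. There we have
$$|i\mu-t+s|\ge|\mu|,\qquad \frac{|t_j-s|}{|i\mu-t_j+s|}\le(1+\mu^2)^{-1/2}.$$
It follows that
$$|\varpi(s)B(t,s)|\le\delta_N.\tag{4.6}$$

**Step 3. Interpolation.** Let $\Pi$ be the Lagrange interpolant of $x$ at $t_1,\dots,t_N$. Then $|\Pi|\le Ne\rho^{1-N}$ on $[0,1]$, and
$$x=\Pi+\varpi R,\qquad R(t)=x[t_1,\dots,t_N,t].$$
The function $R$ is bounded by (4.4), because $x\in C[0,1]\cap C^1(0,1]$ and $t_1>0$. Taking divided differences in (4.2) gives
$$R(t)=B(t,0)+\int_0^1B(t,s)a(s)\big(\Pi(s)+\varpi(s)R(s)\big)\,ds.$$
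By (4.5), (4.6) and $\Lambda\delta_N\le1/2$,
$$\sup|R|\le\frac{2\delta_N}{|\varpi(0)|}+\frac{2\Lambda N^2}{\Gamma(q)}\,e\rho^{2-2N}.$$
Since $\tau<t_1$, we have $|\varpi(\tau)|\le|\varpi(0)|\le1$. Therefore
$$\tfrac12\kappa(\tau)\le x(\tau)\le2\delta_N+Ce\rho^{2-2N}\le\tfrac14\kappa(\tau)+Ce\rho^{2-2N}.$$
This is the required lower bound for $e$. ∎

**Theorem 4.2.** Assume (H1)–(H4) with $n=1$ and $Z=\mathbb R$, and suppose that $c_1,c_2$ do not depend on the state. Let $N$ be as in Lemma 4.3, and let $0<\gamma<1/(4N)$. For every $\alpha\in(0,1)$ outside a set of Hausdorff dimension at most $4N\gamma$, there is $C_\alpha$ such that
$$H\big(\Sigma(\beta,\lambda),\Sigma(\alpha,\lambda_0)\big)\le C_\alpha\delta^\gamma$$
whenever $\delta=|\beta-\alpha|+\Delta(\lambda)$ is small enough. In particular, this holds at almost every level.

**Proof.** Fix $\bar\alpha<1$. We will show that, for small $\varepsilon$,
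$$\nu_{\bar\alpha}(\varepsilon)\le C\varepsilon^{-4N}.\tag{4.7}$$
The theorem then follows from Lemmas 4.1 and 4.2 with $\varepsilon_k=2^{-\gamma k}$, on letting $\bar\alpha$ increase to $1$ along a sequence. Below, all levels lie in $(0,\bar\alpha]$, and $0<\theta\le1$.

**Step 1. A control representation.** Write
$$[F_{(t,z)}]_\alpha+g(t,z)U_{\lambda_0}(t,z)=[f_\alpha^-(t,z),f_\alpha^+(t,z)],\qquad r_\alpha=\tfrac12(f_\alpha^+-f_\alpha^-).$$
The functions $f_\alpha^\pm$ are measurable in $t$, $L$-Lipschitz in $z$, and bounded by a constant $M$. Normality and (H4) give $r_\alpha\ge r_*:=(1-\bar\alpha)/L_0$.

Let $W=\{w\in L^1(J):|w|\le1\}$. Let $y_0,y_T$ be the prescribed boundary values, and let $M_0$ bound $|y'(0)|$ on $\mathcal Y$. For $|v|\le M_0$ and $w\in W$, denote by $y[\alpha,v,w]$ the unique solution of
$$y=y_0+vt+I^q\Big(\frac{1-w}2f_\alpha^-(\cdot,y)+\frac{1+w}2f_\alpha^+(\cdot,y)\Big).\tag{4.8}$$
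These functions are bounded by a constant $M_1$. The set $Y_\alpha$ consists exactly of those whose value at $T$ is $y_T$.

Put $M_2=M_1+M/(2L)$, and define the bounded nonincreasing function
$$V(\alpha)=\int_0^T\int_{-M_2}^{M_2}r_\alpha(t,z)\,dz\,dt.$$
For $\alpha<\beta$, the function $r_\alpha-r_\beta$ takes values in $[0,M]$ and is $2L$-Lipschitz in $z$. Comparison with a triangle under its graph gives
$$(r_\alpha-r_\beta)(t,z)^2\le4L\int_{-M_2}^{M_2}(r_\alpha-r_\beta)(t,z')\,dz'\qquad(|z|\le M_1).$$
Nestedness gives $|f_\alpha^\pm-f_\beta^\pm|\le2(r_\alpha-r_\beta)$. Since $\kappa$ is bounded on $J$, the Cauchy–Schwarz and Gronwall inequalities yield
$$\|y[\alpha,v,w]-y[\beta,v',w']\|_C\le C_1\big(|V(\alpha)-V(\beta)|^{1/2}+|v-v'|+\|w-w'\|_1\big).\tag{4.9}$$

**Step 2. Controls far from bang-bang.** Let $\mathcal B\subset W$ consist of the step functions with values $\pm1$ and at most $N$ jumps. We claim that there is $\eta_1>0$ such that, if $\|a\|_\infty\le L$, $w\in W$ and $\operatorname{dist}_{L^1}(w,\mathcal B)\ge\theta$, then
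$$\int_0^T|p_a|\,|{\pm\operatorname{sgn}p_a}-w|\,dt\ge\eta_1\theta^{2N-1}\tag{4.10}$$
for both signs.

Put $\rho=\theta/(8N)$. By Lemma 4.3, a maximal $\rho$-separated subset of $\{|p_a|<\eta_0\rho^{2N-2}\}$ has at most $N$ points. This sublevel set is therefore contained in a union $A$ of at most $N$ intervals of length $2\rho$.

The sign of $p_a$ is constant on each component of $J\setminus A$. So on $J\setminus A$ it agrees with an element of $\mathcal B$. Since $\mathcal B=-\mathcal B$,
$$\int_{J\setminus A}|{\pm\operatorname{sgn}p_a}-w|\,dt\ge\theta-4N\rho=\theta/2.$$
On $J\setminus A$ we have $|p_a|\ge\eta_0\rho^{2N-2}$, and (4.10) follows.

**Step 3. Restoring the boundary condition.** We claim that there is $\eta_2\in(0,1]$ with the following property. If $\alpha<\beta$, $y=y[\alpha,v,w]\in Y_\alpha$, and
$$V(\alpha)-V(\beta)\le\eta_2\theta^{4N},\qquad\operatorname{dist}_{L^1}(w,\mathcal B)\ge2\theta,$$
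then $\operatorname{dist}(y,Y_\beta)\le2C_1\theta$.

Define
$$X=\{w'\in W:\|w'-w\|_1\le\theta\},\qquad E(w')=y[\beta,v,w'](T)-y_T,\qquad \varepsilon=\frac{r_*\eta_1\theta^{2N-1}}{4T}.$$
By (4.9), $|E(w)|\le C_1\eta_2^{1/2}\theta^{2N}$. Choose $\eta_2$, independently of $\theta$, so that this is at most $\varepsilon\theta/4$.

Mollify $f_\beta^\pm$ in $z$, and let $\widetilde E$ and $\tilde r$ be the resulting versions of $E$ and $r_\beta$. The bounds $L$, $M$ and $r_*$ are preserved. By Gronwall's inequality, we can arrange that $|\widetilde E-E|\le\varepsilon\theta/4$ on $X$.

Apply Lemma 2.2 to $\widetilde E$ on $X$, starting from $w$, to obtain $\bar w$. Then $\operatorname{dist}_{L^1}(\bar w,\mathcal B)\ge\theta$. Let $\bar y$ be the trajectory of the mollified equation (4.8) with control $\bar w$. Let $a$ be the $z$-derivative of its integrand along $\bar y$, so that $|a|\le L$.

The mollified functions have bounded second $z$-derivatives, so the equation can be linearized. Lemma 2.3 and (4.10) give
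$$\frac{d}{ds}\Big|_{s=0+}\widetilde E\big(\bar w+s(\operatorname{sgn}p_a-\bar w)\big)=\int_0^Tp_a\,\tilde r(t,\bar y)\,(\operatorname{sgn}p_a-\bar w)\,dt\ge4T\varepsilon.$$
If $\|\bar w-w\|_1<\theta$, these controls lie in $X$ for small $s$. The second inequality of Lemma 2.2 then bounds the derivative by $2T\varepsilon$, a contradiction. Hence $\|\bar w-w\|_1=\theta$, and the first inequality gives $\widetilde E(\bar w)\ge\widetilde E(w)+\varepsilon\theta$. It follows that $E(\bar w)>0$.

The same argument with $-\widetilde E$ and $-\operatorname{sgn}p_a$ gives a point of $X$ where $E<0$. Since $X$ is convex and $E$ is continuous, $E(w')=0$ for some $w'\in X$. Thus $y[\beta,v,w']\in Y_\beta$, and (4.9) proves the claim.

**Step 4. Counting witnesses.** Take nonoverlapping intervals $[\alpha_i,\beta_i]$ with $H(Y_{\alpha_i},Y_{\beta_i})>8C_1\theta$, and witnesses $y_i=y[\alpha_i,v_i,w_i]$. Since $V$ is bounded and monotone, at most $C\theta^{-4N}$ of these intervals satisfy $V(\alpha_i)-V(\beta_i)>\eta_2\theta^{4N}$. For all the others, Step 3 gives $\operatorname{dist}_{L^1}(w_i,\mathcal B)<2\theta$.

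Discretizing the jump times gives a $\theta$-net of $\mathcal B$ in $L^1$ with at most $C\theta^{-N}$ elements. Classify the remaining witnesses by three data:

- a grid cell of length $\theta^2$ containing $V(\alpha_i)$;
- a grid cell of length $\theta$ containing $v_i$;
- an element of the net within $3\theta$ of $w_i$.

By (4.9), two witnesses in one class would be at most $8C_1\theta$ apart, contrary to (4.1). There are at most $C\theta^{-N-3}\le C\theta^{-4N}$ classes. This proves (4.7). ∎

## 5. Sharpness and examples

For the sharpness results we take $T=5$. We first construct an integral functional with as many wide local minima as Lemma 2.1 allows, up to the constant in the exponent.

**Lemma 5.1.** There are $\eta\in(0,1]$ and $h\in C^\infty(J\times\mathbb R)$, bounded together with each derivative and vanishing for $t\notin[1,4]$, such that
$$\Phi(y)=\int_0^5h(t,y(t))\,dt$$
has the following property. Put $e_k=\eta4^{-kq}$. For every $k\ge1$ and every $r\in[1,2)\cap2^{-4^k}\mathbb Z$, there is $\psi\in C_c^\infty(1,5)$ with
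$$|D^q\psi|\le\tfrac12,\qquad\Phi(\psi)=r,\qquad\Phi(y)\ge r\quad\text{whenever }\|y-\psi\|_C\le e_k/32.$$

**Proof.** Choose nonnegative functions as follows:

- $\varphi\in C_c^\infty(0,1)$, with $\varphi\le1$ and $\varphi=1$ on $[\frac13,\frac23]$;
- $\rho\in C_c^\infty(\frac13,\frac23)$, with $\int\rho=1$;
- $\sigma\in C_c^\infty(\frac34,\frac54)$, with $\sigma=1$ on $[\frac78,\frac98]$.

For an interval $A=[s,s+l]$, put $\varphi_A(t)=\varphi((t-s)/l)$ and $\rho_A(t)=l^{-1}\rho((t-s)/l)$. Let
$$A_j=\Big[2-\frac1j,\,2-\frac1{j+1}\Big],\qquad l_j=\frac1{j(j+1)},\qquad A_{k,j}=3+4^{-k}[j-1,j].$$
Write $r=1+\sum_{j=1}^{4^k}b_j2^{-j}$ with $b_j\in\{0,1\}$, and set
$$\psi=\eta\sum_{j\le2^k}b_jl_j^q\varphi_{A_j}+e_k\varphi_{[2,5]}+e_k\sum_{2^k<j\le4^k}b_j\varphi_{A_{k,j}}.$$
Thus the first $2^k$ digits of $r$ are stored in $[1,2]$ and the others in $[3,4]$. The middle term records the scale $k$.

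**Step 1. The derivative bound.** Two integrations by parts give $|D^q\varphi(x)|\le C(1+x)^{-2}$ for $x\ge2$. The same bound holds on $[0,2]$ because $\varphi''$ is bounded. By scaling,
$$|D^q(l^q\varphi_{[s,s+l]})(t)|\le C\Big(1+\frac{t-s}l\Big)^{-2}\mathbf 1_{\{t\ge s\}}.$$
The intervals $A_{k,j}$ are equally spaced. So the last two terms of $\psi$ contribute at most $C\eta$ to $|D^q\psi|$.

For the first sum, if $t\in A_i$ and $j\le i$, then
$$\frac{t-\min A_j}{l_j}\ge\frac{(i-j)(j+1)}i\ge\frac12\min\{j,i-j\}.$$
If $t\ge2$, this quotient is at least $j$. Hence the first sum also contributes at most $C\eta$. The constants do not depend on $k$ or $r$, so we can fix $\eta$ such that $|D^q\psi|\le1/2$ in all cases.

**Step 2. The functional.** Define
$$h(t,z)=\rho_{[2,3]}(t)+\sum_{j\ge1}2^{-j}\rho_{A_j}(t)\,\sigma\Big(\frac z{\eta l_j^q}\Big)+\sum_{i\ge1}\ \sum_{2^i<j\le4^i}2^{-j}\rho_{A_{i,j}}(t)\,\sigma\Big(\frac z{2e_i}\Big).$$
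For each integer $d\ge0$, the $C^d$ norm of the $j$th term of the first series is $O(2^{-j}l_j^{-1-2d})$. That of the $i$th group of the second series is $O(2^{-2^i}4^{i(1+2d)})$. Both bounds are summable, so $h$ has the stated regularity.

On the support of $\rho_{A_j}$, the quotient $\psi/(\eta l_j^q)$ equals $b_j$ if $j\le2^k$, and equals zero otherwise. On $[3,4]$ we have $e_k\le\psi\le2e_k$. For $i\ne k$, the quotient $\psi/(2e_i)$ is therefore at least $2$ or at most $1/4$ there, and the $i$th group contributes nothing. For $2^k<j\le4^k$, we have $\psi/(2e_k)=(1+b_j)/2$ on the support of $\rho_{A_{k,j}}$. Altogether,
$$\Phi(\psi)=1+\sum_{j\le4^k}b_j2^{-j}=r.$$

For $j\le2^k$ we have $l_j\ge4^{-k}/2$, and hence $\eta l_j^q\ge e_k/4$. Suppose that $\|y-\psi\|_C\le e_k/32$. In every term that contributed a digit $b_j=1$, the argument of $\sigma$ stays in $[\frac78,\frac98]$ when $\psi$ is replaced by $y$. The first term of $h$ still contributes $1$, and all remaining terms are nonnegative. Thus $\Phi(y)\ge r$. ∎

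We use the trapezoidal fuzzy number $\omega(x)=\min\{1,(2-|x|)_+\}$, whose level sets are $[\omega]_\alpha=[\alpha-2,2-\alpha]$. For the VI we take
$$m=1,\qquad Q=0,\qquad\widehat K=[-1,1],\qquad\widehat S(u,\xi)=u-\xi,\qquad\lambda=\xi\in[-1,1],\qquad\lambda_0=0.\tag{5.1}$$
Then $u=\xi$ and $\Delta(\lambda)=|\xi|$.

**Theorem 5.1.** Let $q\in(1,2]$. In each of the two cases

- (a) $n=1$ and $c_2=0$,
- (b) $n=2$ and $c_1=c_2=0$,

there is a system (1.1) with the VI (5.1) that satisfies (H1)–(H4) with $Z=\mathbb R^n$ and has the following properties.

1. The functions $g,c_1,c_2$ are $C^\infty$, and $F$ is the translate of a fixed fuzzy set by a $C^\infty$ function of $(t,z)$.
2. There are $c,\xi_*>0$ such that, for **every** $\alpha\in(0,1)$ and every $\xi\in(0,\xi_*)$,
$$H\big(\Sigma(\alpha,\xi),\Sigma(\alpha,0)\big)\ge c\,|\ln\xi|^{-q}.$$
3. For every dyadic rational $\alpha\in(0,1)$, the map $\Sigma(\alpha,\cdot)$ is not l.s.c. at $0$.

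**Proof.** In each case we find $P>0$ and, for each pair $(k,r)$ of Lemma 5.1, a trajectory $y^*\in Y(2-r,0)$ such that
$$y\in Y(\alpha,\xi),\quad\|y-y^*\|_C\le e_k/32\quad\Longrightarrow\quad r\le2-\alpha-\xi/P.\tag{5.2}$$
Both systems contain a cutoff $\vartheta\in C_c^\infty(\mathbb R)$ with $\vartheta(z)=z$ for $|z|\le M_*$. The functions $y^*$ will be uniformly bounded and independent of $\vartheta$. We choose $M_*\ge1+\sup_{k,r}\|y^*\|_C$, so the cutoff is inactive for the functions in (5.2). We use the convention $\operatorname{sgn}0=0$.

**Step 1. Case (a).** Fix $\zeta\in C^\infty(J)$ with $\zeta=0$ on $[0,\frac12]$ and $\zeta=1$ on $[1,5]$. If $|w|\le1$ and $w$ is supported in $[0,s_0]$ with $s_0<1/4$, then $\|\zeta I^qw\|_{C^2(J)}\le Cs_0$. Fix $s_0$ so small that $|D^q(\zeta I^qw)|\le1/2$ for all such $w$.

The functions $1,t,t^q$ are linearly independent on $(0,s_0)$. So there is $\chi\in C_c^\infty(0,s_0)$ with
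$$\int\chi=1,\qquad\int t\chi=0,\qquad\int t^q\chi=-\Gamma(q+1).$$
For $s\in J$, put $p(s)=\int_0^5\kappa(t-s)\chi(t)\,dt$, and let $P=\|p\|_1$. Then $p=0$ on $[s_0,5]$ and $\int_0^5p=-1$. Fubini's theorem gives
$$\int_0^5\chi y\,dt-y(0)=\int_0^5p\,D^qy\,dt.$$

Consider the system
$$D^qy\in[\omega]_\alpha+u,\qquad y(0)=\int_0^5\big(\chi(t)\vartheta(y)-Ph(t,y)\big)\,dt,\qquad y(5)=0.$$
When $\|y\|_C\le M_*$, its first boundary condition is equivalent to
$$P\Phi(y)=\int_0^5p\,D^qy\,dt.\tag{5.3}$$

Set
$$y^*=r(1-\zeta)I^q(\operatorname{sgn}p)+\psi.$$
On $[0,\frac12]$ we have $D^qy^*=r\operatorname{sgn}p$. Elsewhere, $|D^qy^*|\le r/2+1/2\le r$. Since $y^*=\psi$ on $[1,5]$, we have $y^*(5)=0$, and both sides of (5.3) equal $Pr$. Hence $y^*\in Y(2-r,0)$.

For $y$ as in (5.2), write $D^qy=w+\xi$ with $|w|\le2-\alpha$. The functional $\Phi$ depends only on values on $[1,4]$. Lemma 5.1 and (5.3) therefore give
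$$Pr\le P\Phi(y)=\int_0^5pw\,dt-\xi\le P(2-\alpha)-\xi.$$
This proves (5.2).

**Step 2. Case (b).** Choose $s_1\in(0,\frac12)$ with $5s_1^{q-1}\le\frac12$. Take a nonnegative $\mu\in C_c^\infty(\frac12,\frac12+s_1)$ with $I^q\mu(5)=5$. Then $\|\mu\|_1\le5\Gamma(q)$, so $I^q\mu\le\frac12$ on the support of $\mu$.

The smooth function $z_0=t-I^q\mu$ is therefore positive on that support. Hence $a=-\mu/z_0$, extended by zero, belongs to $C_c^\infty(0,1)$, and
$$z_0=t+I^q(az_0),\qquad z_0(5)=0.$$
Put $p=p_a$ and $P=\|p\|_1$. Then $p(t)=\kappa(5-t)$ on $[1,5]$. Lemma 2.3, applied to $z-z'(0)z_0$, shows that
$$z(0)=0,\quad D^qz=az+f\quad\Longrightarrow\quad z(5)=\int_0^5pf\,dt.\tag{5.4}$$

Consider the system
$$
\begin{cases}
D^qy_1\in[\omega]_\alpha,\\[2pt]
D^qy_2\in[\omega]_\alpha+a(t)\vartheta(y_2)-\dfrac{Ph(t,y_1)}{p(t)}-\dfrac{\rho_{[2,3]}(t)}{p(t)}\,u,\\[6pt]
y(0)=y(5)=0.
\end{cases}
$$
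The two quotients are extended by zero outside $[1,4]$, and they are smooth. The fuzzy term is a translate of $\min\{\omega(x_1),\omega(x_2)\}$, so (H1)–(H4) hold.

Let $y^*=(\psi,z^*)$, where
$$z^*=I^q\big(az^*-Ph(\cdot,\psi)/p+r\operatorname{sgn}p\big).$$
These functions are uniformly bounded by Gronwall's inequality. By (5.4), $z^*(5)=-P\Phi(\psi)+rP=0$. Hence $y^*\in Y(2-r,0)$.

For $y$ as in (5.2), apply (5.4) to $y_2$. This gives $P\Phi(y_1)\le P(2-\alpha)-\xi$. Lemma 5.1 gives $\Phi(y_1)\ge r$, and (5.2) follows.

**Step 3. The lower bound.** Let $\alpha\in(0,1)$ and $0<\xi<\min\{1/2,P/16\}$. Let $k$ be the least positive integer with $2^{-4^k}\le\xi/P$. Then $4^k<4\log_2(P/\xi)$.

Let $r$ be the largest element of $2^{-4^k}\mathbb Z$ not exceeding $2-\alpha$. Then $r\in[1,2)$, $y^*\in Y(\alpha,0)$, and $r>2-\alpha-\xi/P$. By (5.2),
$$\operatorname{dist}\big(y^*,Y(\alpha,\xi)\big)\ge\frac{e_k}{32}\ge\frac\eta{32}\big(4\log_2(P/\xi)\big)^{-q}.$$
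This proves assertion 2.

If $\alpha$ is a dyadic rational, take $r=2-\alpha$ and one fixed $k$ for which $r\in2^{-4^k}\mathbb Z$. Then (5.2) gives $\operatorname{dist}(y^*,Y(\alpha,\xi))\ge e_k/32$ for all $\xi>0$. This proves assertion 3. ∎

**Example 5.1.** We perturb Example 5.1 of [19]. There $q=1.6$, $T=0.7$, $K=[0,\infty)^2$, and
$$[F_{(t,z)}]_\alpha=\tfrac12(1-\alpha)\cos z\cdot[-1,1],\qquad g=(1.2\sin t,\,-2.5\cos z),$$
$$Q=(\arctan z+2\pi,\,-1.4e^{-t})^\top,\qquad c_1=1.2\sin z,\qquad c_2=0.9\cos z.$$
Take $\widehat S(u,\xi)=3u-\xi$ with $\xi\in[-0.1,0.1]^2$. Since $(L_{c_1}+L_{c_2})T=1.47$, condition (1.2) fails.

The VI gives $u_1=0$ and $u_2=(1.4e^{-t}+\xi_2)/3\in(0,\frac12]$. Thus $K$ may be replaced by $[0,1]^2$, and (H1)–(H3) hold. Since $|G(t,s)|\le\kappa(T-s)$, formula (2.1) gives
$$\|y\|_C\le0.84+1.75\,\frac{0.7^{1.6}}{\Gamma(2.6)}<1.54<\frac\pi2.$$
So (H4) holds with $Z=[-1.54,1.54]$ and $L_0=2/\cos1.54$. Theorem 4.1 therefore applies at every $\xi_0$.

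**Example 5.2.** Neither (H4) nor strong monotonicity can simply be omitted from Theorem 4.1. Let $n=m=T=1$ and $g=1$.

First take the VI (5.1), and let $F$ be the indicator of $\{0\}$. Let $c_1=c_2=\vartheta(z)$, with $\vartheta$ as above and $M_*=1$. Then $0\in Y(\alpha,0)$. For $\xi\ne0$, every trajectory has the form
$$y(t)=y(0)+\xi(t^q-t)/\Gamma(q+1).$$
Its mean differs from $y(0)$, so the boundary condition forces $\|y\|_C>1$. Lower semicontinuity fails at every level.

Next take $F=\omega$, $c_1=c_2=Q=0$, $\widehat K=[-1,1]$, and the merely monotone map $\widehat S(u,\xi)=-\xi$. For $\xi=0$, the inclusion reads $|D^qy|\le3-\alpha$. For every $\xi>0$, it reads $|D^qy-1|\le2-\alpha$. The second trajectory set is a fixed compact proper subset of the first. Again lower semicontinuity fails at every level.

## 6. Conclusions

For Lipschitz membership functions, the solution map of PBFFDVI (1.1) is stable at most levels without any contraction condition. At any prescribed parameter:

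- (i) it is continuous at all but countably many levels, and the exceptional levels can be dense;
- (ii) its modulus is $O(|\ln\delta|^{-q})$ outside a set of levels of Hausdorff dimension zero, and this rate is optimal for every $q\in(1,2]$;
- (iii) for scalar two-point problems it is Hölder at almost every level, and neither of these two restrictions can be removed.

We have not determined the best Hölder exponent in (iii).
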